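# Dimension-Free Analyticity of the Squared-Exponential Marginal Likelihood, and Private Distributed Global Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed Gaussian process regression, agents choose kernel hyperparameters by maximizing a nonconcave sum of local log marginal likelihoods, each computed from private data. We show that for squared-exponential kernels this problem can be solved globally with little communication. Suppose that each agent holds at most $N$ points, and that the labels, the hyperparameters, their reciprocals and the inverse accuracy are polynomially bounded in $N$. We prove that, for arbitrary inputs in any dimension, each log likelihood is holomorphic within distance $\Omega(1/\log^2N)$ of the real log-hyperparameters. This distance cannot exceed $O(1/\log N)$. For a fixed number of hyperparameters, each likelihood therefore has a summary of $\operatorname{polylog}N$ bits, and one secure sum of the summaries gives every agent a global maximizer to the prescribed accuracy. On a sufficiently connected network, a variant reveals only a slightly randomized maximizer to a semi-honest minority. With $d$ length-scales and a fixed number of agents, the communication is $(\log N)^{O(d)}$ bits. We prove a matching lower bound $(\log N)^{\Omega(d)}$ for $2\le d\le\ln N/\ln\ln N$.

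## I. Introduction

The quality of a Gaussian process regression (GPR) model depends on its kernel hyperparameters, which are usually fitted by maximizing the marginal likelihood [2]. When the data are spread over a network, the standard objective is the sum of the agents' log marginal likelihoods [3]. This function is not concave and can have several local maxima.

Jang, Teranishi, Suh and Tanaka [1] raised the problem of maximizing it privately and without a server. Their method alternates secure consensus steps with local gradient steps. They leave its convergence open and expect at best a neighborhood of a stationary point. Their privacy theorem treats the whole sequence of consensus states as output, so it does not limit what the iterates disclose. Two questions remain. Can the agents find the global optimum while exchanging far less than their datasets? And how much must they reveal?

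Both answers depend on how complicated a marginal likelihood can be as a function of the hyperparameters. Direct estimates are discouraging. The kernel matrix can have norm $N$, so a perturbation argument controls its regularized inverse only when the length-scale changes by a fraction of order $1/N$. A Fourier argument does better for low-dimensional inputs, but its bound deteriorates with the dimension.

We prove that the squared-exponential likelihood is simple for every dataset in every dimension. In the following summary of our results, $\operatorname{polylog}N$ presumes a fixed number of hyperparameters and polynomial bounds on the remaining parameters.

- **Analyticity.** The log marginal likelihood extends holomorphically, with polynomial bounds, to distance $\Omega(1/\log^2N)$ from the real log-hyperparameters (Theorems 1 and 2). Nothing is assumed about the dimension, diameter, separation or distribution of the inputs.
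- **Global optimization.** Each agent evaluates its likelihood at $\operatorname{polylog}N$ points fixed in advance. One secure sum then gives all agents the same globally near-optimal point (Theorem 3).
- **Privacy.** If the semi-honest coalition is a minority that cannot disconnect the network, everything except a randomized maximizer can be hidden. The communication remains polylogarithmic in $N$ (Theorem 4).
- **Leakage of gradient methods.** The answers to polynomially many adaptive likelihood and gradient queries, if rounded at random, can be simulated from $\operatorname{polylog}N$ bits about the dataset (Theorem 5).
- **Optimality.** With $d$ length-scales, $2\le d\le\ln N/\ln\ln N$, the worst-case communication among a fixed number of agents is $(\log N)^{\Theta(d)}$ (Theorems 3 and 6).

The results are asymptotic. We have not optimized the constants, and we report no experiments.

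### A. Related work

Apart from [1], distributed hyperparameter training commonly uses local iterations of ADMM type [4], [5]. We know of no earlier guarantee of global optimality with communication polylogarithmic in $N$ for arbitrary datasets.

He et al. [6], [7] solve distributed univariate nonconvex problems by averaging Chebyshev approximations, including with privacy protection. Huggins et al. [8] use polynomial summaries for generalized linear models. Our Protocol 1 follows this pattern. What we add is the proof that a polylogarithmic degree always suffices for GPR.

Expansions in the hyperparameters have been used to approximate the kernel matrix itself [9]. The likelihood also involves an inverse and a log determinant, which have complex singularities. Fornberg and Wright [10] deal with such singularities numerically in radial basis interpolation. Our proof starts from the known observation that high-dimensional noise acts on a Gaussian kernel matrix as a diagonal scaling [11], [12]. We combine local scalings through a random partition, an idea familiar from Lipschitz extension [13].

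The cryptographic tools are standard: edge masks [14] and honest-majority computation [15]. The requirement that an approximation reveal no more than the quantity it approximates is due to Feigenbaum et al. [16]. Prediction queries to kernel methods can reveal the training data [17]. Theorem 5 shows that likelihood queries behave differently.

### B. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $v^*$ for the conjugate transpose, $\circ$ for the entrywise product, and $\mathrm i$ for the imaginary unit. The vector $g$ is standard Gaussian in $\mathbb R^n$. Constants in $O(\cdot)$ are absolute in all formal statements. *Random rounding* of $a\in\mathbb R$ at mesh $\gamma$ returns $\gamma\lfloor a/\gamma+u\rfloor$, with a fresh $u$ uniform on $[0,1)$. If $a$ and $a'$ are rounded with the same $u$, the results differ with probability at most $|a-a'|/\gamma$.

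## II. Preliminaries and Problem Formulation

### A. Hyperparameters in distributed GPR

Split the coordinates of $x\in\mathbb R^n$ into $d$ blocks $x^{(1)},\dots,x^{(d)}$ of arbitrary sizes. Put $p=d+2$. For $\Theta=(\theta_1,\dots,\theta_p)$, the noise variance is $e^{\theta_{d+2}}$ and the kernel is
$$
k_\Theta(x,x')=e^{\theta_{d+1}}\exp\Big(-\sum_{k=1}^d e^{\theta_k}\|x^{(k)}-x'^{(k)}\|^2\Big).
$$
The case $d=1$ is the isotropic kernel used in [1]. The case $d=n$ is automatic relevance determination.

Agent $i\in\{1,\dots,M\}$ holds a dataset $\mathcal D_i$ with $N_i\ge1$ inputs and label vector $y_i$. Let $A_i(\Theta)$ be its kernel matrix plus $e^{\theta_{d+2}}I$. Its log marginal likelihood is
$$
h_i(\Theta)=-\tfrac12y_i^\top A_i(\Theta)^{-1}y_i-\tfrac12\ln\det A_i(\Theta)-\tfrac{N_i}2\ln2\pi .
$$
As in [1], [3], the common objective is $H=\sum_ih_i$.

### B. Problem formulation

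The agents communicate over a connected undirected graph $\mathcal G$ with private, reliable and synchronous links. They have distinct identifiers and know $M$ and their own neighbors.

**Assumption 1.** There are public numbers $N,Y,R\ge1$ such that $N_i\le N$, all labels lie in $[-Y,Y]$, and the public search domain $\Xi\subseteq[-R,R]^p$ is a product of closed intervals.

An interval may be a single point, for instance when the noise variance is known. Since the parameters are logarithmic, $R=O(\log N)$ covers polynomial ranges. Assumption 1 is in force throughout. Define
$$
\Lambda(\alpha)=p+R+\ln(MNY/\alpha),\qquad 0<\alpha\le1 .
$$
This quantity does not involve $n$.

The goal is a common *$\eta$-optimal* point, that is, $\hat\Theta\in\Xi$ with $H(\hat\Theta)\ge\max_\Xi H-\eta$. The error refers to the total log likelihood and is not normalized by $N$. We use simulation based privacy [18].

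**Definition 1.** Let $\mathcal F$ be a possibly randomized function of the datasets. A protocol *realizes $\mathcal F$ with error $\delta$* against a semi-honest coalition $\mathcal C$ if there is a simulator with the following property. For all datasets, the pair consisting of the coalition's view and the common output is within total variation distance $\delta$ of
$$
\big(\mathsf{Sim}((\mathcal D_i)_{i\in\mathcal C},o),\,o\big),\qquad o\sim\mathcal F(\mathcal D_1,\dots,\mathcal D_M).
$$
The view consists of the coalition's data, random choices and received messages.

## III. Analyticity of the Marginal Likelihood

### A. Complex perturbations of a Gaussian kernel matrix

For points $x_1,\dots,x_N\in\mathbb R^n$ and a real symmetric matrix $S$, let
$$
K(S)_{ab}=\exp\big(-(x_a-x_b)^\top(I+\mathrm iS)(x_a-x_b)\big).
$$
We need $I+K(S)$ to be invertible for small $S$. It is natural to try to show that its Hermitian part is positive definite, but this fails in high dimension.

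**Example 1.** Take $N=2m$ mutually orthogonal points, $m$ of squared norm $1$ and $m$ of squared norm $2$. Then
$$
K(\tau I)=ff^\top+\operatorname{diag}(1-f_a^2),\qquad f_a=e^{-(1+\mathrm i\tau)\|x_a\|^2}.
$$
Let $v$ equal $e/\sqrt m$ on the first group and $-e^2/\sqrt m$ on the second. Then $v^\top f=\sqrt m(e^{-\mathrm i\tau}-e^{-2\mathrm i\tau})$, so
$$
\operatorname{Re}v^\top(I+K(\tau I))v=-m\tau^2(1+O(\tau))+O(1).
$$
Positivity is lost when $\tau$ is of order $N^{-1/2}$.

In this example the problem comes from one phase per data point. Our main theorem says that for every configuration, removing suitable phases leaves a small relative perturbation.

**Theorem 1.** Let $x_1,\dots,x_N\in\mathbb R^n$ be arbitrary, $0<\epsilon\le1$, and $L=\ln(8N^2/\epsilon)$. If $\|S\|\le1/(3200L^2)$, there is a matrix $U=\operatorname{diag}(e^{\mathrm i\phi_1},\dots,e^{\mathrm i\phi_N})$ with real $|\phi_a|\le1/25$ such that
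$$
\big|v^*\big(UK(S)U-K(0)\big)v\big|\le\tfrac14v^*K(0)v+\epsilon\|v\|^2\qquad\text{for all }v\in\mathbb C^N. \tag{1}
$$

*Proof.* See Appendix B. ∎

The factor on both sides of $K(S)$ is $U$, not its adjoint. The proof splits the matrix into pieces of radius $O(\sqrt L)$. On a piece with center $x_c$, the appropriate phase at $x$ is $(x-x_c)^\top S(x-x_c)$. These phases disagree where the pieces overlap. We therefore average over a random center, namely the data point nearest to a noisy copy of $x$. The averaged phase differs from each local phase by a function whose Taylor coefficients satisfy bounds independent of $n$.

### B. Holomorphic extension

Define
$$
\omega=\frac1{25600\,(R+1+\ln 8N)^2},\qquad \Gamma=2N^2Y^2e^{3R+3},
$$
$$
\Omega=\{\Theta\in\mathbb C^p:\operatorname{dist}(\theta_k,[-R,R])\le\omega\text{ for all }k\}.
$$

**Theorem 2.** For every dataset satisfying Assumption 1, $h_i$ extends holomorphically to a neighborhood of $\Omega$. On $\Omega$,
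$$
\|A_i^{-1}\|\le\tfrac32e^{R+1},\qquad|\partial_kh_i|\le\Gamma,\qquad|h_i|\le2p\Gamma .
$$

*Proof.* See Appendix C. ∎

**Remark 1.** For $R=O(\log N)$, the width is optimal up to one factor of $\log N$. Take $d=1$, unit variances, zero labels, and $N\ge4$ points at mutual squared distance $s=\ln((N-1)/2)$. With $w=e^{\theta_1}$, the matrix $A_i$ has the eigenvalue $2+(N-1)e^{-ws}$. It vanishes at $w=1+\mathrm i\pi/s$, where $|\theta_1|=O(1/\log N)$. Since $e^{-2h_i}=(2\pi)^N\det A_i$, the function $h_i$ cannot extend to this point.

### C. Polynomial summaries

Whenever we approximate or optimize on $\Xi$, we parametrize each of its sides affinely by $[0,1]$ and write $z\in[0,1]^p$ for the new variable.

**Corollary 1.** Let $0<\alpha\le1$, and let $f$ be $h_i$ or one of the functions $\partial_kh_i$. There is a polynomial $P$ of degree $O(\Lambda(\alpha)^5)$ in each variable with $\sup_\Xi|f-P|\le\alpha$. Its Chebyshev coefficients have a public fixed-point format and occupy $\Lambda(\alpha)^{O(p)}$ bits. They are computed from the values of $f$ at $\Lambda(\alpha)^{O(p)}$ points of $\Xi$ that do not depend on the data.

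*Proof.* See Appendix C. ∎

We call $P$ an *$\alpha$-summary* of $f$.

## IV. Private Distributed Hyperparameter Optimization

### A. Protocol design

Summaries can be added coefficient by coefficient, and their sum can be maximized globally. For the latter we use a result of Renegar [19]. Feasibility of $m$ polynomial inequalities of degree at most $D$ in $p$ real variables, with $b$-bit integer coefficients, can be decided in $b^{O(1)}(mD)^{O(p)}$ bit operations.

Apply this test in a bisection, first on the objective value and then on each coordinate. For a sum of $M$ summaries of accuracy $\alpha/M$, this gives a dyadic $\alpha$-maximizer in $\Lambda(\alpha)^{O(p)}$ bit operations. The number of bisection steps is polynomial in $\Lambda(\alpha)$, because Markov's inequality bounds each partial derivative of a polynomial $P$ of coordinate degree $D$ on $[0,1]^p$ by $2D^2\sup|P|$.

> **Protocol 1: Global optimization with one secure sum**
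>
> **Input:** datasets $\mathcal D_i$ and an accuracy $\eta\in(0,1]$.
>
> 1. Agent $i$ computes an $\eta/(3M)$-summary $P_i$ of $h_i$ and encodes it as an integer vector $s_i$. The public modulus $q$ is the least power of two exceeding $2M$ times the public bound on the entries.
> 2. Agent $i$ sends an independent uniform vector $r_{ij}$ modulo $q$ to each neighbor $j$.
> 3. Agent $i$ floods $u_i=s_i+\sum_j(r_{ji}-r_{ij})\bmod q$ through the network.
> 4. Each agent decodes $P=\sum_iP_i$ from $\sum_iu_i\bmod q$. All agents compute an $\eta/3$-maximizer $\hat\Theta$ of $P$ by the same deterministic algorithm.

**Theorem 3.** For all datasets satisfying Assumption 1, Protocol 1 gives all agents the same $\eta$-optimal point within $M$ rounds. Each agent makes $\Lambda(\eta)^{O(p)}$ likelihood evaluations, and each link carries $M\Lambda(\eta)^{O(p)}$ bits. Against every coalition whose removal leaves $\mathcal G$ connected, the protocol realizes the function $(P,\hat\Theta)$ with error zero.

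*Proof.* The masks cancel in the sum, and the choice of $q$ prevents overflow. Since $|P-H|\le\eta/3$,
$$
H(\hat\Theta)\ge P(\hat\Theta)-\eta/3\ge\max P-2\eta/3\ge\max H-\eta .
$$
Flooding takes at most $M-1$ rounds, and the other costs follow from Corollary 1.

Privacy follows from the argument of [14]. Condition on the masks of all edges that touch the coalition. The remaining masks enter the vectors $u_i$ through the incidence map of a connected graph. This map is onto the group of families with sum zero. Hence $(u_i)_{i\notin\mathcal C}$ is uniform subject to its sum. That sum is determined by $P$ and the coalition's own data and masks, so the simulator can sample the view exactly. ∎

Taking $M=1$ shows that centralized hyperparameter fitting can also be solved globally with $\Lambda(\eta)^{O(p)}$ nonadaptive likelihood evaluations.

### B. Revealing only the maximizer

Protocol 1 discloses an approximation of the whole function $H$. We now hide it. The ideal output should be defined through the exact likelihood, so that approximation errors cannot carry extra information [16]. An exact maximizer is unstable near ties, so we add a tiny random linear term, as in the isolation lemma [20].

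Given $\eta,\delta\in(0,1]$, let $\gamma$, $1/J$ and $\beta$ be, in this order, the largest integer powers of two satisfying
$$
\gamma\le\frac{\eta}{4pRM\Gamma},\qquad\frac1J\le\frac{\gamma\delta}{2p},\qquad\beta\le\frac\eta{2pJ}. \tag{2}
$$
The ideal function $\mathcal F_{\rm opt}$ draws $\xi$ uniformly from $\{\beta,2\beta,\dots,J\beta\}^p$. It takes the lexicographically first maximizer of $H(z)+\xi^\top z$ on $[0,1]^p$ and returns its coordinatewise random rounding at mesh $\gamma$. The output has $O(p\Lambda(\eta))$ bits.

**Theorem 4.** Under Assumption 1, the output of $\mathcal F_{\rm opt}$ is always $\eta$-optimal. Suppose that $2\kappa<M$ and that removing at most $\kappa$ agents never disconnects $\mathcal G$. Then a protocol without a server realizes $\mathcal F_{\rm opt}$ with error $\delta$ against every semi-honest coalition of size at most $\kappa$. It communicates $M^{O(1)}\Lambda(\eta\delta)^{O(p)}$ bits, and each agent makes $\Lambda(\eta\delta)^{O(p)}$ local likelihood evaluations.

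*Proof.* See Appendix D. ∎

The theorem needs neither concavity nor a unique maximizer. All operations on kernel matrices are performed locally and in the clear.

### C. Leakage of gradient methods

Corollary 1 also bounds what iterative methods can reveal. Let an adversary choose $T$ points of $\Xi$ adaptively. At each point, agent $i$ returns $h_i$ and $\nabla h_i$, with every entry rounded at random at mesh $\mathsf L\in(0,1]$. The adversary may control all other agents.

**Theorem 5.** Under Assumption 1, for each $\delta\in(0,1]$ there is a function of $\mathcal D_i$ of length
$$
B=\Lambda(\mathsf L\delta/T)^{O(p)}
$$
bits from which the interaction with any adversary can be simulated within total variation distance $\delta$.

In particular, suppose that $\mathcal D_i$ is random and has $m$ binary attributes that are independent and uniform given the adversary's prior knowledge. Then the expected fraction of these attributes that the adversary guesses correctly is at most $\frac12+\sqrt{B/(2m)}+\delta$.

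*Proof.* Store $\alpha$-summaries of $h_i$ and of its $p$ partial derivatives, with $\alpha=\mathsf L\delta/(T(p+1))$. Answer the queries by rounding the values of these summaries. Couple the real and simulated interactions by using the same rounding variables. Until they first differ, each of the $T(p+1)$ returned numbers differs with conditional probability at most $\alpha/\mathsf L$. This proves the first claim.

Let $I_a$ be the mutual information, in nats, between attribute $a$ and the stored string, conditional on the prior knowledge. Independence gives $\sum_aI_a\le B\ln2$. By Pinsker's inequality, attribute $a$ is guessed in the simulated interaction with probability at most $\frac12+\sqrt{I_a/2}$. Average over $a$, use concavity of the square root, and add $\delta$. ∎

The bound is polylogarithmic in the number of iterations when $p$ is fixed. It applies to the consensus gradient method of [1], provided that the iterates stay in $\Xi$ and each agent rounds its gradient at random before using it. It protects records on average and is not a differential privacy guarantee.

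## V. A Matching Lower Bound

The costs above are exponential in the number of length-scales. This dependence is necessary even without privacy.

**Theorem 6.** There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $M\ge2$, $n=d\ge2$, $Y=1$, and
$$
\Xi=[0,\ln N]^{d-1}\times\{0\}^3 .
$$
Suppose that, for all datasets of size at most $N$, a randomized protocol gives the agents a common $1$-optimal point with probability at least $2/3$. Then it communicates at least $\min\{(\ln N)^{cd},N^c\}$ bits in the worst case.

*Proof.* See Appendix E. ∎

On this domain, $\Lambda(1)=O(\log N)$ when $M$ is fixed and $d\le\ln N$. Theorems 3 and 6 therefore show that the optimal communication is $(\log N)^{\Theta(d)}$ for $2\le d\le\ln N/\ln\ln N$. They also show that communication $N^{o(1)}$ is possible exactly when $d=o(\log N/\log\log N)$. Under the network hypotheses of Theorem 4, both statements remain true for realizing $\mathcal F_{\rm opt}$ with $\eta=1$ and $\delta=1/N$.

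## VI. Conclusion

For squared-exponential kernels with a fixed number of polynomially bounded hyperparameters, the marginal likelihood is determined to inverse polynomial accuracy by polylogarithmically many bits, whatever the inputs are. Agents can therefore maximize the summed likelihood globally with one secure sum. With an honest majority and enough connectivity, they can reveal only a randomized maximizer. The exact width of the region of analyticity, between $1/\log^2N$ and $1/\log N$, remains open.

## Appendix A: Technical Lemmas

Fix points $x_1,\dots,x_N$ and put $G_{ab}=e^{-\|x_a-x_b\|^2/2}$.

For $\rho>0$, consider functions on $\{\|x\|,\|x'\|\le\rho\}$ of the form
$$
F(x,x')=\sum_{j,k\ge0}(x^{\otimes j})^\top F_{jk}\,x'^{\otimes k},
$$
where $F_{jk}$ is a complex $n^j\times n^k$ matrix. Let $\|F\|_\rho$ be the infimum of $\sum_{j,k}\rho^{j+k}\|F_{jk}\|$ over all such expansions. Functions of $x$ alone or of $x'$ alone are included. For them, the matrix norm is the Euclidean norm of the coefficient vector.

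Multiplying two terms takes the Kronecker product of their coefficients. Hence $\|\cdot\|_\rho$ is submultiplicative, and
$$
\|e^{\mathrm iF}-1\|_\rho\le e^{\|F\|_\rho}-1. \tag{3}
$$

**Lemma 1.** Let $\rho=2r$, and let $v\in\mathbb C^N$ be supported on indices $a$ with $\|x_a\|\le r$. Then, with the sum taken over these indices,
$$
\Big|\sum_{a,b}\bar v_av_bG_{ab}F(x_a,x_b)\Big|\le\|F\|_\rho\big(v^*Gv+Ne^{-r^2}\|v\|^2\big).
$$

*Proof.* Write $G_{ab}=\Phi_a^\top\Phi_b$ with real vectors $\Phi_a$, and put $u_k=\sum_av_a\,x_a^{\otimes k}\otimes\Phi_a$. The term $(j,k)$ of $F$ contributes $u_j^*(F_{jk}\otimes I)u_k$. It therefore suffices to prove
$$
\|u_k\|^2\le\rho^{2k}\big(v^*Gv+Ne^{-r^2}\|v\|^2\big). \tag{4}
$$
Let
$$
q_l=\Big\|\sum_av_ae^{-\|x_a\|^2/2}x_a^{\otimes l}\Big\|^2\le Nr^{2l}\|v\|^2 .
$$
Expanding $e^{x_a^\top x_b}$ gives
$$
v^*Gv=\sum_{l\ge0}\frac{q_l}{l!},\qquad\|u_k\|^2=\sum_{l\ge k}\frac{q_l}{(l-k)!}.
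$$
For $l\le\rho^2$ we have $l!/(l-k)!\le\rho^{2k}$, so these terms total at most $\rho^{2k}v^*Gv$. For the other terms, $e^{l-\rho^2}\ge1$ gives
$$
\sum_{l\ge k,\ l>\rho^2}\frac{r^{2l}}{(l-k)!}\le e^{-\rho^2}\sum_{l\ge k}\frac{(er^2)^l}{(l-k)!}=(er^2)^ke^{(e-4)r^2}\le\rho^{2k}e^{-r^2}.
$$
This proves (4). ∎

**Lemma 2.** Let $B:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^n$ be bounded and measurable. As functions of $x$,
$$
\|\mathbb EB(x+\rho g)\|_\rho\le\sqrt e\,\big(\mathbb EB(\rho g)^2\big)^{1/2},
$$
$$
\|x^\top\mathbb EC(x+\rho g)\|_\rho\le\sqrt e\,\rho\,\big(\mathbb E\|C(\rho g)\|^2\big)^{1/2}.
$$

*Proof.* For a multi-index $\mu$, let $\mathrm{He}_\mu$ be the probabilists' Hermite polynomial, and put $b_\mu=\mathbb E[B(\rho g)\mathrm{He}_\mu(g)]$. Parseval's identity reads $\sum_\mu|b_\mu|^2/\mu!=\mathbb EB(\rho g)^2$. A change of measure and the Hermite generating function, which converges in $L^2$, give
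$$
\mathbb EB(x+\rho g)=\mathbb E\Big[B(\rho g)\,e^{g^\top x/\rho-\|x\|^2/(2\rho^2)}\Big]=\sum_\mu\frac{b_\mu x^\mu}{\mu!\,\rho^{|\mu|}} .
$$
Write the part of degree $k$ as $B_k^\top x^{\otimes k}$ with $B_k$ symmetric. For each $|\mu|=k$, the tensor $B_k$ has $k!/\mu!$ entries equal to $b_\mu/(k!\rho^k)$. Hence
$$
\sum_kk!\,\rho^{2k}\|B_k\|^2=\mathbb EB(\rho g)^2 .
$$
The Cauchy–Schwarz inequality and $\sum_k1/k!=e$ give the first bound.

For the second, apply the last identity to each component of $C$ and add. The tensors of degree $k$ of the $n$ components together form a coefficient vector $C_k$ for the part of degree $k+1$ of $x^\top\mathbb EC(x+\rho g)$. Thus $\sum_kk!\rho^{2k}\|C_k\|^2=\mathbb E\|C(\rho g)\|^2$, and Cauchy–Schwarz bounds $\sum_k\rho^{k+1}\|C_k\|$ as claimed. ∎

Partition $\mathbb R^n$ into the Voronoi cells $V_1,\dots,V_N$ of the points, breaking ties by the smallest index. Put $\nu(\zeta)=x_c$ for $\zeta\in V_c$.

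**Lemma 3.** For all indices $a,c$ and all $\sigma>0$,
$$
\Pr(x_a+\sigma g\in V_c)\le e^{-\|x_a-x_c\|^2/(8\sigma^2)},
$$
$$
\big(\mathbb E\|\nu(x_a+\sigma g)-x_a\|^4\big)^{1/2}\le8\sigma^2(\ln N+2).
$$

*Proof.* If $x_a+\sigma g\in V_c$, then $\sigma g^\top(x_c-x_a)\ge\|x_c-x_a\|^2/2$. The one-dimensional Gaussian tail bound gives the first claim. By a union bound, $Z=\|\nu(x_a+\sigma g)-x_a\|^2/(8\sigma^2)$ satisfies $\Pr(Z>\ln N+t)\le e^{-t}$ for $t\ge0$. Therefore $(\mathbb EZ^2)^{1/2}\le\ln N+\sqrt2$. ∎

## Appendix B: Proof of Theorem 1

Put $r^2=4L$, $\rho=2r$ and $\tau=\|S\|$. Then
$$
L\ge\ln N+2,\qquad\tau\rho^2L\le\frac1{200},\qquad N^2e^{-L}=\frac\epsilon8 .
$$

*Step 1: the phases.* Define
$$
\phi(x)=\mathbb E\big[(x-\nu(x+\rho g))^\top S\,(x-\nu(x+\rho g))\big],\qquad\phi_a=\phi(x_a).
$$
By Lemma 3, $|\phi_a|\le8\tau\rho^2L\le1/25$. Let
$$
F(x,x')=\phi(x)+\phi(x')-(x-x')^\top S(x-x'),\qquad\Delta_{ab}=G_{ab}\big(e^{\mathrm iF(x_a,x_b)}-1\big).
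$$
Then $|\Delta_{ab}|\le2$, and
$$
K(0)=G\circ G,\qquad UK(S)U-K(0)=G\circ\Delta. \tag{5}
$$

*Step 2: a bound on each ball.* Fix an index $c$ and let $I_c=\{a:\|x_a-x_c\|\le r\}$. We claim that every $v$ supported on $I_c$ satisfies
$$
|v^*\Delta v|\le\tfrac14\big(v^*Gv+\tfrac\epsilon8\|v\|^2\big). \tag{6}
$$
Translating all points changes neither $G$ nor the numbers $\phi_a$, so we may assume that $x_c=0$. Then $\phi(x)=x^\top Sx+\psi(x)$, where
$$
\psi(x)=\mathbb E\big[(\nu^\top S\nu)(x+\rho g)\big]-2x^\top\mathbb E\big[S\nu(x+\rho g)\big].
$$
The terms $x^\top Sx$ and $x'^\top Sx'$, whose norms $\|\cdot\|_\rho$ can grow with $n$, cancel in $F$:
$$
F(x,x')=\psi(x)+\psi(x')+2x^\top Sx' .
$$
The origin is a data point, so Lemma 3 gives $(\mathbb E\|\nu(\rho g)\|^4)^{1/2}\le8\rho^2L$, and hence also $\mathbb E\|\nu(\rho g)\|^2\le8\rho^2L$. By Lemma 2 and $L\ge2$,
$$
\|\psi\|_\rho\le\sqrt e\,\tau\rho^2\big(8L+2\sqrt{8L}\big)\le12\sqrt e\,\tau\rho^2L\le20\tau\rho^2L .
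$$
Also $\|2x^\top Sx'\|_\rho\le2\tau\rho^2\le\tau\rho^2L$. Thus $\|F\|_\rho\le41/200$, and (3) gives $\|e^{\mathrm iF}-1\|_\rho\le1/4$. Lemma 1 now proves (6), because $Ne^{-r^2}\le\epsilon/8$.

*Step 3: decomposition into balls.* Let $\pi_a$ be the density of $x_a+g/2$. A Gaussian integral gives $\int\sqrt{\pi_a\pi_b}=G_{ab}$. Therefore $G=\sum_cQ^c$, where
$$
Q^c_{ab}=\int_{V_c}\sqrt{\pi_a(\zeta)\pi_b(\zeta)}\,d\zeta .
$$
Each $Q^c$ is positive semidefinite with nonnegative entries. Lemma 3 with $\sigma=1/2$ gives $Q^c_{aa}\le e^{-\|x_a-x_c\|^2/2}$. If $a$ or $b$ lies outside $I_c$, it follows that
$$
Q^c_{ab}\le(Q^c_{aa}Q^c_{bb})^{1/2}\le e^{-r^2/4}=e^{-L}.
$$
Let $\tilde Q^c$ agree with $Q^c$ on $I_c\times I_c$ and vanish elsewhere. It is positive semidefinite. Put $\tilde G=\sum_c\tilde Q^c$. The entries of $G-\tilde G$ lie in $[0,Ne^{-L}]$, so
$$
\|(G-\tilde G)\circ\Delta\|\le\epsilon/4,\qquad\|(G-\tilde G)\circ G\|\le\epsilon/8. \tag{7}
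$$

*Step 4: summation.* Factoring each $\tilde Q^c$ gives $\tilde G=\sum_jf_jf_j^\top$, where each $f_j$ is real and supported on some $I_c$. For arbitrary $v\in\mathbb C^N$, apply (6) to each $f_j\circ v$. Since $\tilde G_{aa}\le1$,
$$
|v^*(\tilde G\circ\Delta)v|\le\sum_j\big|(f_j\circ v)^*\Delta(f_j\circ v)\big|\le\tfrac14v^*(\tilde G\circ G)v+\tfrac\epsilon{32}\|v\|^2 .
$$
Together with (7), this gives
$$
|v^*(G\circ\Delta)v|\le\tfrac14v^*(G\circ G)v+\big(\tfrac\epsilon4+\tfrac\epsilon{32}+\tfrac\epsilon{32}\big)\|v\|^2 .
$$
By (5), this proves (1). ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We drop the index $i$. Fix $\Theta\in\Omega$ and multiply block $k$ of every input by $(\operatorname{Re}e^{\theta_k})^{1/2}$. For the rescaled points,
$$
A=s\,e^{\mathrm ia}K(S)+\sigma^2e^{\mathrm ib}I,
$$
where $s,\sigma^2\in[e^{-R-1},e^{R+1}]$ and $|a|,|b|\le\omega$. The matrix $S$ is diagonal with entries $\tan\operatorname{Im}\theta_k$, so $\|S\|\le2\omega$.

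Take $\epsilon=e^{-2R-2}/8$. The number $L$ in Theorem 1 is then at most $2(R+1+\ln8N)$, so $2\omega\le1/(3200L^2)$. Let $U$ be given by that theorem, and put $A_0=sK(0)+\sigma^2I$. We have
$$
UAU-A_0=se^{\mathrm ia}\big(UK(S)U-K(0)\big)+s(e^{\mathrm ia}-1)K(0)+\sigma^2(e^{\mathrm ib}U^2-I).
$$
Since $s\epsilon\le\sigma^2/8$,
$$
|v^*(UAU-A_0)v|\le\big(\tfrac14+\omega\big)s\,v^*K(0)v+\big(\tfrac18+\tfrac2{25}+\omega\big)\sigma^2\|v\|^2\le\tfrac13v^*A_0v .
$$
Thus $|v^*UAUv|\ge\frac23\sigma^2\|v\|^2$ for all $v$. As $U$ is unitary, $A$ is invertible and $\|A^{-1}\|\le\frac32e^{R+1}$.

The entire function $\det A$ has no zero on the compact convex set $\Omega$, and hence none on a convex neighborhood of it. So $\ln\det A$ and $h$ extend holomorphically to that neighborhood.

For $w=e^{\theta_k}$ and $t\ge0$ we have $|wt\,e^{-wt}|\le1/(e\cos\omega)\le1$. Hence every entry of every $\partial_kA$ is at most $e^{R+1}$ in modulus, and $\|\partial_kA\|\le Ne^{R+1}$. The formula
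$$
\partial_kh=\tfrac12y^\top A^{-1}(\partial_kA)A^{-1}y-\tfrac12\operatorname{tr}(A^{-1}\partial_kA)
$$
gives $|\partial_kh|\le\frac98N^2Y^2e^{3R+3}+\frac34N^2e^{2R+2}\le\Gamma$.

On $[-R,R]^p$, the eigenvalues of $A$ lie in $[e^{-R},(N+1)e^R]$. There,
$$
|h|\le\tfrac12NY^2e^R+\tfrac12N(R+N)+N\le\Gamma .
$$
Integrating the gradient from the nearest real point gives $|h|\le\Gamma+p\omega\Gamma\le2p\Gamma$ on $\Omega$. ∎

*Proof of Corollary 1.* We use two facts about interpolation of degree $D$ at Chebyshev points [21, Theorems 8.2 and 15.2].

- If a function is holomorphic and bounded by $W$ inside the Bernstein ellipse with parameter $\varrho>1$, the uniform error is at most $4W\varrho^{-D}/(\varrho-1)$.
- The interpolation operator has norm at most $\lambda=1+\ln(D+1)$ in the uniform norm.

Take $\varrho=1+\omega/R$. The ellipse lies within distance $\varrho-1$ of $[-1,1]$. Its image for each side of $\Xi$ therefore lies within distance $\omega$ of that side, and Theorem 2 applies with $W=2p\Gamma$.

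Let $\mathcal I_k$ denote interpolation in variable $k$. The identity
$$
f-\mathcal I_1\cdots\mathcal I_pf=\sum_k\mathcal I_1\cdots\mathcal I_{k-1}(f-\mathcal I_kf)
$$
bounds the error of tensor interpolation by
$$
8p^2\Gamma\lambda^{p-1}\frac R\omega\Big(1+\frac\omega R\Big)^{-D}. \tag{8}
$$
Write $\Lambda=\Lambda(\alpha)$. Then $R/\omega=O(\Lambda^3)$, $\ln(\Gamma/\alpha)=O(\Lambda)$ and $p\le\Lambda$. So (8) is at most $\alpha/2$ for $D=\lceil C\Lambda^5\rceil$ with a large absolute constant $C$.

The interpolant has $(D+1)^p$ Chebyshev coefficients, each at most $2^p(2p\Gamma+1)$ in modulus. Round them to multiples of the largest power of two not exceeding $\alpha(D+1)^{-p}$. This adds an error of at most $\alpha/2$ and leaves $O(\Lambda^2)$ bits per coefficient. ∎

## Appendix D: Proof of Theorem 4

*Optimality.* Let $z^\xi$ be the maximizer chosen by $\mathcal F_{\rm opt}$. Since $0\le\xi^\top z\le pJ\beta\le\eta/2$, the point $z^\xi$ is $\eta/2$-optimal for $H$. By Theorem 2, $|\partial H/\partial z_k|\le2RM\Gamma$. Rounding stays in $[0,1]^p$ and, by (2), loses at most $2pRM\Gamma\gamma\le\eta/2$.

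*A small circuit.* Put $\alpha=\beta/(6J)$, so that $\ln(1/\alpha)=O(\Lambda(\eta\delta))$. Consider the following computation on $\alpha/M$-summaries $P_i$ of the functions $h_i$:

1. Draw $\xi$ as in $\mathcal F_{\rm opt}$.
2. Find a dyadic $\alpha$-maximizer $\tilde z$ of $\sum_iP_i(z)+\xi^\top z$, as in Section IV-A.
3. Round $\tilde z$ at random at mesh $\gamma$.

All probabilities involved are dyadic. The computation is therefore performed exactly by a Boolean circuit of size $M^{O(1)}\Lambda(\eta\delta)^{O(p)}$ with uniform random input bits.

*The circuit is close to $\mathcal F_{\rm opt}$.* Let $\Psi(\xi)=\max_z(H(z)+\xi^\top z)$, and let $e_k$ be the $k$th coordinate vector. Both $z^\xi$ and $\tilde z$ attain this maximum to within $3\alpha$. Any such point $z$ satisfies
$$
\Psi(\xi\pm\beta e_k)\ge\Psi(\xi)-3\alpha\pm\beta z_k .
$$
Use the plus sign for the point with the larger $k$th coordinate and the minus sign for the other. Adding gives
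$$
\beta|z^\xi_k-\tilde z_k|\le\Psi(\xi+\beta e_k)-2\Psi(\xi)+\Psi(\xi-\beta e_k)+6\alpha .
$$
Average over the $J$ values of $\xi_k$. The second differences telescope, and every first difference of $\Psi$ lies in $[0,\beta]$. Hence
$$
\mathbb E|z_k^\xi-\tilde z_k|\le\frac1J+\frac{6\alpha}\beta=\frac2J .
$$
With common rounding variables, the two outputs differ with probability at most $2p/(J\gamma)\le\delta$.

*Secure evaluation.* Suppose first that all pairs of agents have private channels. By [15], a circuit of size $s$ can be evaluated with perfect privacy against $\kappa<M/2$ semi-honest agents, using $sM^{O(1)}$ bits. Each random bit of our circuit is the exclusive or of one bit from every agent.

To emulate a private channel on $\mathcal G$, run Steps 2 and 3 of Protocol 1 with fresh masks. The sender contributes its message, the receiver contributes a fresh uniform pad, and all others contribute zero. The receiver subtracts the pad from the sum. By the proof of Theorem 3, the coalition's view can be simulated from its own contributions and the sum. If the receiver is outside the coalition, the sum is uniform and independent of the message. Otherwise it is determined by the pad and the message, which the coalition is entitled to know.

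The emulation costs a factor $M^{O(1)}$ and preserves perfect privacy. Thus the circuit is realized with error zero. Replacing its output by that of $\mathcal F_{\rm opt}$ changes the joint law in Definition 1 by at most $\delta$. ∎

## Appendix E: Proof of Theorem 6

We reduce from set disjointness. On a universe of size $u$, it requires $\Omega(u)$ bits of randomized communication at error $1/3$ [22]. Throughout, $N$ is large and the $o(1)$ terms are uniform in $d$.

*Localized functions.* Put
$$
t=\min\Big\{d-1,\Big\lfloor\frac{\ln N}{4\ln\ln N}\Big\rfloor\Big\},\qquad J=\lfloor\sqrt{\ln N}\rfloor,\qquad b=20\ln N .
$$
For $1\le j\le J$, let
$$
\chi_j(\theta)=\exp(-e^\theta b^{-2j})-\exp(-e^\theta b^{-2j+2}).
$$
These functions are nonnegative, and their sum telescopes to at most $1$. The point $\theta=(2j-1)\ln b$ lies in $[0,\ln N]$, and there $\chi_j=e^{-1/b}-e^{-b}\ge1-2/b$.

For $\mathbf j\in\{1,\dots,J\}^t$, put $\chi_{\mathbf j}(\Theta)=\prod_{k\le t}\chi_{j_k}(\theta_k)$. Then
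$$
\sum_{\mathbf j}\chi_{\mathbf j}\le1,\qquad\max_\Xi\chi_{\mathbf j}\ge1-2t/b\ge0.9 .
$$
Given sets $X_1,X_2\subseteq\{1,\dots,J\}^t$, let $F_i=\sum_{\mathbf j\in X_i}\chi_{\mathbf j}$, which takes values in $[0,1]$. If the sets are disjoint, then $F_1+F_2\le1$ everywhere. Otherwise $\max(F_1+F_2)\ge1.8$.

*Realization by datasets.* Expanding the products writes $F_i$ as a sum of at most $(2J)^t\le N^{1/4}$ terms $\pm E_u$, where
$$
E_u(\Theta)=\exp\Big(-\sum_{k\le t}e^{\theta_k}u_k^2\Big).
$$
Let $m=\lfloor\sqrt N\rfloor$. For each term $\pm E_u$, give agent $i$ a total of $m$ pairs of points with labels $(1,\pm1)$. The two points of a pair differ by $u$ in the first $t$ coordinates and by $\sqrt{\ln(m/40)}$ in coordinate $d$, and they agree elsewhere. On $\Xi$, their kernel value is $\varrho=40E_u/m$. The log likelihood of one pair alone is
$$
-\frac1{2\pm\varrho}-\frac12\ln(4-\varrho^2)-\ln2\pi=\text{const}\pm\frac\varrho4+O(\varrho^2).
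$$
Add one extra point with label $1$, so that the dataset is never empty. Place the pairs and this point far apart along coordinate $d$, whose length-scale is fixed. As their separation grows, the kernel entries between them tend to zero uniformly on $\Xi$. For a sufficiently large separation,
$$
h_i=\text{const}+10F_i+O(N^{1/4}/m)=\text{const}+10F_i+o(1)
$$
uniformly on $\Xi$. The dataset has at most $2N^{3/4}+1\le N$ points. Every agent $i\ge3$ holds a single point, so its likelihood is constant on $\Xi$.

*The reduction.* One player simulates agent 1, and the other simulates all remaining agents. Let $\hat\Theta$ be a common $1$-optimal output. If the sets intersect, then $F_1(\hat\Theta)+F_2(\hat\Theta)\ge1.7-o(1)>1.5$, so both terms exceed $1/2$. If the sets are disjoint, the two terms cannot both exceed $1/2$. One further bit therefore decides disjointness.

The protocol must communicate $\Omega(J^t)$ bits. Since $t\ln J=\Omega(\min\{d\ln\ln N,\ln N\})$, the theorem follows. ∎
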